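\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{On the limits of detecting many {\it weak} changes\\ in the mean of CHARN and linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}
We study the detection of $k$ changes in the mean of a time series when each change is too weak to be detected alone, and their locations and magnitudes are unknown. For CHARN models, we compute the exact asymptotic minimax power as $k$ grows. If the levels are bounded by $B/\sqrt n$ and the energy of the changes is at least $r^2$, this power is $1-\Phi(z_\alpha-Jr^3/(B\sqrt{6k}))$, where $J$ is a Fisher information. It is attained by a test that uses neither the autoregression function, the volatility nor the noise density. We also find the exact first-order cost of not knowing $k$. Finally, we show that weak changes can be told from {\it every} linear dependence, including long memory and a unit root. The critical energy then moves from order $k^{1/2}$ to order $k^{3/4}$.
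\vspace{.5cm}

\noindent
{\bf Running headline.} Detecting many weak changes

\section{Introduction}

We call a change in the mean of a time series {\it weak} when the observations around it do not suffice to tell it from the noise. Ngatchou-Wandji and Ltaifa \cite{NL} study such changes in the conditional heteroscedastic autoregressive nonlinear (CHARN) models of \cite{HT}. They specify the number $k$ of changes, the locations and the levels $\beta_j/\sqrt n$, and derive the local power of the likelihood ratio test. This line of work is continued in \cite{SNK}. In applications none of these quantities is known, and the dependence in the noise can imitate the changes. We ask what power can still be guaranteed when the changes are numerous.

Since \cite{Page}, the theory of change-points has mostly dealt with changes that can be found one at a time. Optimal thresholds of this kind are given in \cite{VFLR} and \cite{DW}. They do not cover changes whose individual signal-to-noise ratio tends to zero. Closer to our problem, \cite{KW} obtains the detection boundary for many blocks in Gaussian white noise. These blocks share one length and one positive height above a known baseline. When they are weak in our sense the sample mean attains the boundary, which is of no help if the baseline is unknown or the signs vary. In parametric time series, \cite{CHP} derives an optimal test against small parameter fluctuations driven by a hidden stationary process. This is optimality on average, not in the worst case.

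Exact minimax power functions are known in Gaussian white noise for ellipsoids and Besov bodies, which are defined through the coefficients in a fixed basis (see \cite{E90}, \cite{E17} and \cite{IS}). Rates for spatially inhomogeneous classes are in \cite{LS}, and the $\log\log$ cost of adaptation goes back to \cite{Sp}. Step functions with free locations do not form a body of this type. We know of no exact minimax power for many weak changes, even with independent Gaussian errors. On the side of dependence, \cite{DI} shows that occasional breaks are easily mistaken for long memory, and \cite{BHKS} and \cite{OP} give tests that separate long memory from nonstationarity. We know of no result on how weak numerous breaks may be and still be told from unrestricted linear dependence.

We answer both questions. For CHARN models we obtain the minimax power in closed form. The formula has a simple origin. A bounded sequence with few changes cannot decorrelate faster than a certain triangular function of the lag, and random signs on a randomly shifted grid decorrelate exactly that fast. Hence the triangular (Bartlett) weights of the variance-ratio test \cite{LM} are minimax, once they are applied to estimated scores. When the changes are spread over the sample, the critical energy is of order $k^{1/2}$.

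If the null hypothesis allows any linear dependence, this autocorrelation is no longer evidence of a change. A step function still leaves a trace in the fourth cumulant, because its variation is concentrated at a few times. We prove that this trace is visible from energy $k^{3/4}$ on, and that no test succeeds below that order. The energy per change is then $k^{-1/4}$, so each change is still weak.

Section 2 presents the models and the tests. Section 3 states the results, and Section 4 discusses their meaning and their limits. The proofs are in Section 5.

\section{Testing for many weak changes}
\subsection{The notation}

For a vector $x$, we write $\bar x$ for the average of its entries and $\|x\|$ for its Euclidean norm. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. A {\it profile} is a vector $\gamma\in\mathbb R^n$. It has a change at $t$ if $\gamma_{t+1}\ne\gamma_t$, and the magnitude of that change is $|\gamma_{t+1}-\gamma_t|$. Its {\it segments} are its maximal intervals of constancy, and its {\it energy} is $\mathcal E(\gamma)=\|\gamma-\bar\gamma\|^2$. We fix $\alpha\in(0,1)$. The standard Gaussian distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The letters $c,C$ denote positive constants that may vary from line to line.

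\subsection{The models and the assumptions}

In the first model we observe $Z_0,X_1,\ldots,X_n$, where
\begin{equation}\label{mod}
X_t=T(Z_{t-1})+\gamma_t+V(Z_{t-1})\varepsilon_t,\qquad Z_t=(X_t,\ldots,X_{t-p+1})^\top .
\end{equation}
The $\varepsilon_t$ are iid with density $f$ and independent of $Z_0$. The order $p$ is fixed and known. We assume the following.
\begin{itemize}
\item[$(A_1)$:] $f$ is positive and differentiable, and $\phi=-f'/f$ is Lipschitz.
\item[$(A_2)$:] $T$ and $V$ are Borel and bounded on bounded sets, and $\inf V>0$.
\item[$(A_3)$:] For some norm $|\cdot|_*$ on $\mathbb R^p$, some $\kappa\in(0,1]$, some $\lambda\in(0,1)$ and all $z$,
$$\E\,|(T(z)+V(z)\varepsilon_1,z_1,\ldots,z_{p-1})|_*^\kappa\le\lambda|z|_*^\kappa+C.$$
\end{itemize}
For $\gamma=0$ the chain $(Z_t)$ then has a unique stationary law $F$ (see the proof of Lemma \ref{basic}), and we take $Z_0\sim F$. Let $\PP_\gamma$ be the law of the observations. Put $Y_t=(Z_{t-1},X_t)$ and let $\Pi$ be its law under $\PP_0$. The score and the information are
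$$s(z,x)=\frac1{V(z)}\,\phi\Big(\frac{x-T(z)}{V(z)}\Big),\qquad J=I(f)\int\frac{dF}{V^2},\qquad I(f)=\int\phi^2f .$$

We test $H_0:\gamma=0$ against $\gamma\in\Gamma(k,B,r)$, where
$$\Gamma(k,B,r)=\big\{\gamma:\ \gamma\text{ has at most $k$ changes},\ \max_t|\gamma_t|\le B/\sqrt n,\ \mathcal E(\gamma)\ge r^2\big\}.$$
These are the alternatives of \cite{NL} about a constant mean, with arbitrary locations and arbitrary $\beta_j\in[-B,B]$. No minimum spacing is imposed. The numbers $k,B,r$ depend on $n$, and we put
\begin{equation}\label{par}
\delta=\frac B{\sqrt n},\qquad w=\frac{r^2}{2k\delta^2},\qquad
\varpi=\frac{Jr^3}{B\sqrt{6k}}=Jr^2\sqrt{\frac w{3n}} .
\end{equation}
Let $\Gamma^*(k,B,r)$ be the larger class in which the bound on the number of changes is replaced by $\sum_t|\gamma_{t+1}-\gamma_t|\le2k\delta$. It also contains gradual changes.
\begin{itemize}
\item[$(A_4)$:] $k\to\infty$, \ $r^2/k\to0$, \ $\limsup r/B<1$ \ and \ $w/\log n\to\infty$.
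\end{itemize}

\begin{remark}
\begin{itemize}
\item[(i)] No smoothness of $T$ or $V$ is required. Assumption $(A_1)$ covers Gaussian, logistic and Student noises. If $\E|\varepsilon_1|<\infty$, then $(A_3)$ holds for causal AR($p$) models, and whenever $|T(z)|+V(z)\E|\varepsilon_1|\le C+\sum c_i|z_i|$ with $c_i\ge0$ and $\sum c_i<1$.
\item[(ii)] The condition $r^2/k\to0$ says that the changes are weak. The class is empty if $r>B$. When $r\asymp B$, the last condition of $(A_4)$ reads $k=o(n/\log n)$.
\end{itemize}
\end{remark}

In the second model the memory is unrestricted. We observe
\begin{equation}\label{lin}
X_t=\gamma_t+\xi_t,\qquad t=1,\ldots,n.
\end{equation}
Fix $\mu\ge105$ and consider two conditions on the noise.
\begin{itemize}
\item[$(B_1)$:] $\xi_t-\xi_{t-1}=\sum_{j\in\mathbb Z}\theta_je_{t-j}$ with $\sum\theta_j^2<\infty$. The $e_t$ are iid with mean 0, variance 1, eighth moment at most $\mu$ and density at most $\mu$.
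\item[$(B_2)$:] $\Var(\sum x_t\xi_t)\le\|x\|^2$ for every finitely supported sequence $x$.
\end{itemize}
The null hypothesis $H_0'$ is that $\gamma=0$ and $(B_1)$ holds. It contains every stationary linear process with such innovations, whatever its mean and its filter. It also contains the partial sums of the centered ones. Condition $(B_2)$ bounds the spectral density and is imposed only under the alternative, where it sets the noise level. The alternative is
$$\Gamma'(k,r)=\left\{\gamma:\ \begin{array}{l}\gamma\text{ has at least $k$ changes, all of magnitude at least }r/\sqrt n,\\ \text{and all its segments have length at least }\lfloor n/(8k)\rfloor\end{array}\right\}.$$

\subsection{The detection procedures}

For model (\ref{mod}), choose integers $g$ and $\ell$ with $g/\log n\to\infty$, $\ell/g\to\infty$ and $\ell\le\log^2n$. Under $(A_4)$ one can also arrange that $\ell=o(w)$. As in \cite{Bi}, we estimate the score from a negligible part of the sample.

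Let $d=\lfloor\sqrt{\log\ell}\rfloor$. The {\it cells} are the dyadic cubes of side $2^{-d}$ in $[-d,d)^{p+1}$, together with the complement of $[-d,d)^{p+1}$. Let $\widehat\Pi$ and $\widehat\Pi^+$ be the empirical laws of $(Z_{t-1},X_t)$ and of $(Z_{t-1},X_t+1/d)$ over $t\le\ell$. On a cell $\mathcal C$, let $\widehat\psi$ equal $d\{\widehat\Pi^+(\mathcal C)/\widehat\Pi(\mathcal C)-1\}$ truncated to $[-d,d]$, or 0 if $\widehat\Pi(\mathcal C)=0$. For $i=1,\ldots,N=\lfloor n/\ell\rfloor-1$, put
$$I_i=\{i\ell+g+1,\ldots,(i+1)\ell\},\qquad S_i=(\ell-g)^{-1/2}\sum_{t\in I_i}\widehat\psi(Y_t).$$
For $2\le W\le N/2$ and $x\in\mathbb R^N$, let
$$\omega_l=(1-l/W)_+,\qquad Q(x)=\sum_{i<j}\omega_{j-i}x_ix_j,\qquad\sigma_W^2=\sum_{i<j}\omega_{j-i}^2,$$
$$\widehat J=\frac{\|S-\bar S\|^2}N,\qquad\mathcal T_n(W)=\frac{Q(S-\bar S)}{\widehat J\,\sigma_W}\qquad(0/0=0).$$

\begin{itemize}
\item[S1 -] {\bf Given class of alternatives.} Take $W\sim w/\ell$ and reject $H_0$ if $\mathcal T_n(W)>z_\alpha$.

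\item[S2 -] {\bf Unknown $k$, $B$ and $r$.} Let $W_j=Ne^{-j/\log j}$. Reject $H_0$ if $\mathcal T_n(W_j)>\sqrt{2\log j}+3$ for some $j\ge j_0$ with $W_j\ge2$.

\item[S3 -] {\bf Unrestricted memory.} In model (\ref{lin}), let $a=\lfloor\epsilon_0\lfloor n/(8k)\rfloor\rfloor$ and
$$D_t=a^{-1/2}\sum_{j=1}^{a-1}\sin(\pi j/a)\,(X_{t+j}-X_{t-j}).$$
Write $\langle\cdot\rangle$ for the average over the $n'=n-2a+1$ indices $t\in[a,n-a]$. Let $\widehat c(l)=n'^{-1}\sum D_tD_{t+l}$, summed over the $t$ for which $t$ and $t+l$ lie in that range. Put
$$\widehat\sigma^2=\langle D_t^2\rangle,\quad\widehat\sigma_1^2=\langle(D_{t+1}-D_t)^2\rangle,\quad
\widehat\nu=\frac1{n'}\sum_{|l|<n'}\widehat c(l)^4,\quad\mathcal K_n=\langle D_t^4\rangle-3\widehat\sigma^4 .$$
Reject $H_0'$ if $\mathcal K_n>C_0(\widehat\nu^{1/2}+\widehat\sigma^{7/2}\widehat\sigma_1^{1/2})$.
\end{itemize}
The constants $j_0,\epsilon_0,C_0$ are provided by the theorems below. The normalization by $\widehat\nu^{1/2}$ is that of the normality test in \cite{LV}. The second term in the threshold protects against non-Gaussian innovations.

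\section{The theoretical results}
\subsection{The minimax power}

Define $\mathcal P_n=\sup_\varphi\inf_{\gamma\in\Gamma(k,B,r)}\E_\gamma\varphi$. The supremum is over all tests with $\E_0\varphi\le\alpha$, including those that use $T$, $V$ and $f$.

\begin{theorem}\label{th1}
Assume that $(A_1)$--$(A_4)$ hold. Then
$$\mathcal P_n=1-\Phi\Big(z_\alpha-\frac{Jr^3}{B\sqrt{6k}}\Big)+o(1).$$
More precisely:
\begin{itemize}
\item[(i)] If $\E_0\varphi_n\le\alpha+o(1)$, then $\inf_{\Gamma(k,B,r)}\E_\gamma\varphi_n\le1-\Phi(z_\alpha-\varpi)+o(1)$.
\item[(ii)] If $\ell=o(w)$, the size of S1 tends to $\alpha$, and its power is at least $1-\Phi(z_\alpha-\varpi)-o(1)$ uniformly on $\Gamma^*(k,B,r)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix for (i) and (ii). The formula follows by applying (ii) at levels slightly below $\alpha$.
\end{proof}

\subsection{The number of changes is unknown}

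Note that $n/w=2kB^2/r^2$. Hence $\log\log(n/w)\sim\log\log k$ when $r/B$ is fixed, and the two parts of the next theorem match.

\begin{theorem}\label{th2}
Assume that $(A_1)$--$(A_3)$ hold, and let $\epsilon\in(0,1)$.
\begin{itemize}
\item[(i)] For some $j_0\ge3$ depending only on $\alpha$, the size of S2 is at most $\alpha+o(1)$. If $(A_4)$ holds, $\ell=o(w)$ and $\varpi\ge(1+\epsilon)\sqrt{2\log\log(n/w)}$, its power tends to 1 uniformly on $\Gamma^*(k,B,r)$.
\item[(ii)] Fix the ratio $r/B$ in $(0,1)$, and let $\Gamma_k$ be the class $\Gamma(k,B,r)$ for which $\varpi=(1-\epsilon)\sqrt{2\log\log k}$. Let $K\to\infty$ with $K\le n^{1/10}$. If $\E_0\varphi_n\le\alpha+o(1)$, then
$$\min_{\sqrt K\le k\le K}\ \inf_{\gamma\in\Gamma_k}\E_\gamma\varphi_n\le\alpha+o(1).$$
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\subsection{The memory is unrestricted}

\begin{theorem}\label{th3}
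Consider model (\ref{lin}). There are positive constants $\epsilon_0,C_0,c_*,C_*,n_0$, depending only on $\alpha$ and $\mu$, such that the following holds for $n\ge n_0$ and $1\le k\le\sqrt n$.
\begin{itemize}
\item[(i)] Under every law in $H_0'$, S3 rejects with probability at most $\alpha$.
\item[(ii)] If $r^2\ge C_*k^{3/4}$, S3 rejects with probability at least $1-\alpha$ for every $\gamma\in\Gamma'(k,r)$ and every noise satisfying $(B_1)$ and $(B_2)$.
\item[(iii)] If $r^2\le c_*k^{3/4}$, every level $\alpha$ test of $H_0'$ has power at most $2\alpha$ at some $\gamma\in\Gamma'(k,r)$. One can take the noise iid standard Gaussian and $\gamma$ with values in $\{0,\pm r/\sqrt n\}$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] For large $n$, the profiles in part (iii) belong to $\Gamma(9k,r,r/6)$. So when $k\to\infty$ and $k^{1/2}\ll r^2\ll k^{3/4}$, S1 detects them with probability tending to 1. Yet no test can reliably tell them from a stationary Gaussian moving average.
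\item[(ii)] The bound $k\le\sqrt n$ serves only to control non-Gaussian cumulants and to make $a$ large. If the $e_t$ are Gaussian under both hypotheses, delete the term $\widehat\sigma^{7/2}\widehat\sigma_1^{1/2}$. The same proof then covers all $k\le cn$, for a small $c$.
\end{itemize}
\end{remark}

\section{Practical considerations}
\subsection{The cost of each unknown}

Theorem \ref{th1} shows that not knowing $T$, $V$ and $f$ costs nothing asymptotically. Not knowing the locations has a cost. In standard Gaussian white noise with known segments, the chi-square test has asymptotic power $1-\Phi(z_\alpha-r^2/\sqrt{2k})$. Unknown locations multiply this shift by $r/(\sqrt3B)$. For profiles close to two-level ones this is $1/\sqrt3$, and no logarithm of $n$ or $k$ appears. For such profiles, the formula gives power $0.8$ at level $5\%$ when $Jr^2/k\approx6.1/\sqrt k$.

A rejection does not date the changes. Two profiles bounded by $\delta$ that differ on a window of length $O(w)$ are at Kullback--Leibler divergence $O(r^2/k)\to0$, by Lemma \ref{basic}(i). For changes spread over the sample there are therefore three orders of energy. At $k^{1/2}$ one can reject a model of fixed order. At $k^{3/4}$ one can reject every linear dependence. Locating the changes requires at least order $k$.

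\subsection{Concluding remarks}

The results have the following limits. In Theorems \ref{th1} and \ref{th2}, convergence is uniform in the profile but not in $(T,V,f)$. The estimator $\widehat\psi$ was chosen for its generality, and we make no claim about its behavior in small samples. Any estimator based on $Y_1,\ldots,Y_\ell$ that is bounded by $d$ and consistent in $L^4(\Pi)$ can replace it. Theorem \ref{th3} is uniform in the model, but it gives the order of the boundary and not its constant, and S3 uses $k$.

\section{Appendix : Proofs}
\subsection{Preliminary lemmas}

In Subsections 5.1 to 5.4, $(A_1)$--$(A_3)$ hold and all profiles satisfy $|\gamma_t|\le\delta\le1$. Constants may depend on the model but not on the profile. Under $(A_4)$ we have $w\delta^2\to0$ and $kw\le n$. Put $\mathcal F_t=\sigma(Z_0,\ldots,Z_t)$, $G(z)=1+|z|_*^\kappa$ and, under $\PP_\gamma$,
$$s_t=\frac{\phi(\varepsilon_t)}{V(Z_{t-1})}=s(Z_{t-1},X_t-\gamma_t),\qquad J_t=\frac{I(f)}{V^2(Z_{t-1})} .$$

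\begin{lemma}\label{basic}
There is $\rho\in(0,1)$ such that the following holds.
\begin{itemize}
\item[(i)] The function $R(y,x)=\log\{f(x-y)/f(x)\}-y\phi(x)$ satisfies $|R(y,x)|\le Cy^2$. For bounded $y$ and every $q$,
$$\Big\|\frac{f(\varepsilon_1-y)}{f(\varepsilon_1)}-1-y\phi(\varepsilon_1)\Big\|_q=O(y^2),\qquad\E R(y,\varepsilon_1)=-\frac{I(f)y^2}2+O(|y|^3).$$
The $s_t$ are martingale differences with conditional variances $J_t\le C$, and $\E(e^{ys_t}|\mathcal F_{t-1})\le e^{Cy^2}$ for all $y$. On $\mathcal F_t$, the Kullback--Leibler divergence between $\PP_\gamma$ and $\PP_{\gamma'}$ is at most $C\sum_{j\le t}(\gamma_j-\gamma_j')^2$.
\item[(ii)] We have $\E_\gamma G(Z_t)\le C$ and $\E_\gamma\{G(Z_{t+j})|Z_t=z\}\le CG(z)$. The law of $Z_{t+j}$ given $Z_t=z$ is within $C\rho^jG(z)$ of its unconditional law in total variation. The $\beta$-mixing coefficients of $(Y_t)$ are at most $C\rho^j$, and
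\begin{equation}\label{cov}
|\operatorname{Cov}(v(Y_t),v'(Y_{t+j}))|\le C\rho^j\|v(Y_t)\|_4\|v'(Y_{t+j})\|_4 .
\end{equation}
\item[(iii)] For bounded $v$, with $\gamma^x=\gamma'+x(\gamma-\gamma')$,
\begin{equation}\label{resp}
\E_\gamma v(Y_t)-\E_{\gamma'}v(Y_t)=\sum_{j\le t}(\gamma_j-\gamma_j')\int_0^1\E_{\gamma^x}\{v(Y_t)s_j\}\,dx .
\end{equation}
The law of $Y_t$ under $\PP_\gamma$ is within $C\delta$ of $\Pi$ in total variation.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The bound on $R$ follows from Taylor's formula and $(A_1)$. Since $\E e^{y\phi(\varepsilon_1)+R(y,\varepsilon_1)}=1$, we get $\E e^{y\phi(\varepsilon_1)}\le e^{Cy^2}$. So $\phi(\varepsilon_1)$ is centered and sub-Gaussian. Expanding the exponential to orders one and two gives the two displayed estimates. The rest follows by conditioning, because $\inf V>0$.

(ii) We use the following form of Harris' theorem (\cite{HM}, Theorem 1.3). Suppose a kernel $P$ satisfies $Pv\le\lambda'v+b$ with $v\ge0$ and $\lambda'<1$. Suppose also that $P(z,\cdot)\ge\alpha'\nu$ on $\{v\le b'\}$, for a probability $\nu$, some $\alpha'>0$ and some $b'>2b/(1-\lambda')$. Then $P$ is a strict contraction on probabilities for the distance $\int(1+\beta v)\,d|\nu_1-\nu_2|$. The number $\beta>0$ and the contraction factor depend only on $\lambda',b,b',\alpha'$.

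Take $v=|\cdot|_*^\kappa$ and let $P$ be any $p$-step kernel of $(Z_t)$. The drift condition follows from $(A_3)$, $|\gamma_t|\le1$ and the subadditivity of $v$. By $(A_1)$ and $(A_2)$, the $p$-step density from a bounded set is bounded below on $[-1,1]^p$. All these kernels therefore contract one distance by one factor. This gives the stationary law for each constant profile, and all the bounds before (\ref{cov}). Davydov's inequality gives (\ref{cov}), after increasing $\rho$.

(iii) The logarithmic derivative in $x$ of the density on $\mathcal F_t$ is $\sum_{j\le t}(\gamma_j-\gamma_j')s_j$, which is bounded in $L^1(\PP_{\gamma^x})$. Fubini's theorem gives (\ref{resp}). For the last assertion, take $\gamma'=0$ and use (\ref{cov}).
\end{proof}

\begin{lemma}\label{score}
If $\ell\delta^2\to0$, then $\|\widehat\psi-s\|_{L^4(\Pi)}\to0$ in $\PP_\gamma$-probability, uniformly in $\gamma$.
\end{lemma}
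\begin{proof}
By the divergence bound in Lemma \ref{basic}(i), we may take $\gamma=0$. Let $\psi_d$ be the untruncated version of $\widehat\psi$ with true probabilities in place of frequencies. It is the conditional expectation under $\Pi$, given the cell, of
$$d\Big\{\frac{f(\varepsilon_1-1/(dV(Z_0)))}{f(\varepsilon_1)}-1\Big\}.$$
This variable is within $C/d$ of $s$ in $L^4$. The partitions are nested and generate the Borel sets. So $\psi_d\to s$ in $L^4(\Pi)$ by martingale convergence, and this remains true after truncation.

There are $\ell^{o(1)}$ cells, and each frequency has variance $O(1/\ell)$ by (\ref{cov}). With probability tending to 1, all frequencies are thus within $\ell^{-1/3}$ of their means. On cells of mass at least $\ell^{-1/8}$, $\widehat\psi$ is then within $Cd\ell^{-1/12}$ of the truncated $\psi_d$. The other cells have total mass at most $\ell^{-1/8+o(1)}$, and there the difference is at most $2d$.
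\end{proof}

\subsection{Proof of Theorem \ref{th1}(i)}

Fix an integer $M\ge3$ such that $\vartheta=(1+1/M)r^2/B^2<1$ for large $n$. Constants may depend on $M$. Put
$$h=\lceil(1+1/M)(1+5/M)w\rceil,\quad\tau=h\delta^2,\quad n_*=\lfloor n/(Mh)\rfloor,$$
and $c_M=(1+1/M)^3(1+5/M)$. By $(A_4)$ and (\ref{par}), we have $h\to\infty$, $\tau\to0$, $n_*\vartheta\asymp k$ and
\begin{equation}\label{cm}
n_*\vartheta^2\tau^2J^2M/3\sim c_M\varpi^2 .
\end{equation}

We define a prior $\pi$. Cut $\{1,\ldots,n_*Mh\}$ into $n_*$ stretches of length $Mh$, which are treated independently. Each stretch is active with probability $\vartheta$, and $\gamma=0$ outside the active stretches. An active stretch is closed into a circle and cut into $M$ arcs of length $h$, starting at a uniformly chosen point. On each arc $\gamma=\pm\delta$, with independent fair signs.

An active stretch causes at most $M+2$ changes, and at most $M/2+2$ on average. Moreover,
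$$n_*\vartheta(M/2+2)\le k\,\frac{1+4/M}{1+5/M}.$$
By Chebyshev's inequality, with probability tending to 1 there are at most $k$ changes. Likewise $\|\gamma\|^2/r^2\to1+1/M$ in probability. Finally, $n\bar\gamma^2$ has mean at most $\tau=o(r^2)$. Hence $\pi(\Gamma(k,B,r))\to1$.

Let $L_\gamma=d\PP_\gamma/d\PP_0$. Then
$$L=\int L_\gamma\,d\pi=\prod_{b=1}^{n_*}(1+\vartheta U_b),$$
where $1+U_b$ is the conditional likelihood ratio of stretch $b$, averaged over its active profiles. Let $\E_z$ denote expectation under $H_0$, given that the state before the stretch is $z$.

\begin{lemma}\label{block}
Uniformly in $z$, we have $\E_zU_b=0$, $\E_zU_b^4\le C\tau^4$ and
$$\E_zU_b^2=\tau^2\{J^2M/3+o(1)G(z)\}.$$
\end{lemma}
\begin{proof}
The first identity holds because likelihood ratios have mean 1. Index the stretch by $1,\ldots,Mh$. Its log-likelihood ratio is $\Delta+\sum R_t$, where $\Delta=\sum\gamma_ts_t$ and $R_t=R(\gamma_t/V(Z_{t-1}),\varepsilon_t)$. By Lemma \ref{basic}(i), $|\sum R_t|\le C\tau$ and $\E_ze^{y\Delta}\le e^{Cy^2\tau}$. The likelihood ratio is therefore
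$$1+\Delta+\sum_{i<t}\gamma_i\gamma_ts_is_t+\sum_t(R_t+\gamma_t^2s_t^2/2),$$
up to $O(\tau^{3/2})$ in $L^4$. The term $\Delta$ disappears on averaging over the signs. The two sums add up to $\Delta^2/2+\sum R_t$, which proves the fourth moment bound.

The terms of the last sum have $L^2$ norm $O(\delta^2)$ and conditional mean $O(\delta^3)$. So that sum is $O(\sqrt h\delta^2+h\delta^3)=o(\tau)$ in $L^2$. Two points at circular distance $l$ share an arc with probability $c_{it}=(1-l/h)_+$. Hence, in $L^2$,
$$U_b=\delta^2\sum_ts_tA_t+o(\tau),\qquad A_t=\sum_{i<t}c_{it}s_i .$$
The second moment of $\sum s_tA_t$ is $\sum_t\E_z(J_tA_t^2)=O(h^2)$.

Let $q=\lceil\sqrt h\rceil$, and let $A_t'$ be the part of $A_t$ with $i\le t-q$. Then $\|A_t-A_t'\|_2\le C\sqrt q$ and $\|A_t'\|_4\le C\sqrt h$. By Lemma \ref{basic}(ii), for $t>q$,
$$|\E(J_t|\mathcal F_{t-q})-J|\le C\min\{1,\rho^qG(Z_{t-q})\}.$$
The Cauchy--Schwarz inequality now gives
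$$|\E_z\{(J_t-J)A_t^2\}|\le C\sqrt{qh}+Ch\rho^{q/2}G(z)^{1/2}=o(h)G(z).$$
Also $\E_zA_t^2=\sum_{i<t}c_{it}^2\E_zJ_i=J\sum_{i<t}c_{it}^2+O(G(z))$. To conclude, sum over $t$ and use
$$\sum_t\sum_{i<t}c_{it}^2=Mh\sum_{l=1}^h(1-l/h)^2\sim Mh^2/3 .$$
\end{proof}

Let $\mathcal G_b=\mathcal F_{bMh}$. From Lemma \ref{block}, (\ref{cm}) and $\E_\gamma G(Z_t)\le C$, we obtain
\begin{equation}\label{qv}
\sum_b\E_0(\vartheta^2U_b^2|\mathcal G_{b-1})=(c_M+o_P(1))\varpi^2,\qquad
\sum_b\E_0(|\vartheta U_b|^q|\mathcal G_{b-1})\le C\tau\varpi^2
\end{equation}
for $q=3,4$. This holds under $\PP_0$ and under the mixture $\PP_\pi=\int\PP_\gamma\,d\pi$.

By passing to subsequences, we may assume that $\sqrt{c_M}\,\varpi\to u\in[0,\infty]$. If $u=\infty$ there is nothing to prove. Otherwise, work under $H_0$. By (\ref{qv}) and the martingale central limit theorem (\cite{HH}, Corollary 3.1), $\sum\vartheta U_b\overset D\to\mathcal N(0,u^2)$. By (\ref{qv}) again, $\sum\vartheta^2U_b^2\to u^2$ and $\sum|\vartheta U_b|^3\to0$ in probability. Hence $\log L\overset D\to\mathcal N(-u^2/2,u^2)$.

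For every $x>0$,
$$\E_0(L\varphi_n)\le x\,\E_0\varphi_n+1-\E_0\min(L,x).$$
With $x=\exp(uz_\alpha-u^2/2)$, the right side is at most $1-\Phi(z_\alpha-u)+o(1)$. Since $\pi(\Gamma(k,B,r))\to1$, the same bound holds for the infimum of the power. Let $M\to\infty$, so that $c_M\to1$.

\subsection{Proof of Theorem \ref{th1}(ii)}

The blocks $\{1,\ldots,\ell\},I_1,\ldots,I_N$ are separated by gaps of length $g$. By Lemma \ref{basic}(ii), the joint law of the $Y_t$ on these blocks is within $CN\rho^g=o(1)$, in total variation, of the product of the block laws. We work under this product law and condition on the first block. By Lemma \ref{score}, we may then treat $\widehat\psi$ as a deterministic function $\psi$ with $|\psi|\le d$ and $\|\psi-s\|_{L^4(\Pi)}\to0$. The $S_i$ are now independent and bounded by $d\sqrt\ell$. Under $H_0$ they are iid.

Take any sequence of profiles in $\Gamma^*(k,B,r)$ and write $\mathcal E=\mathcal E(\gamma)$. Let $b_i$ be the average of $\gamma_t-\bar\gamma$ over $I_i$. Note that $W\to\infty$, $W/N\sim w/n\to0$ and $\sigma_W^2\sim NW/3$.

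The next lemma is the extremal inequality behind the formula. It rests on the linear growth in the lag of the squared differences of a step function, which \cite{MS} uses to estimate the sum of squared jumps.

\begin{lemma}\label{tri}
We have $\ell\|b\|^2\sim\mathcal E$, $\ell N\bar b^2=o(\mathcal E)$ and $\ell Q(b)\ge(1/3-o(1))\,W\mathcal E$.
\end{lemma}
\begin{proof}
Replace $\gamma_t-\bar\gamma$ by $b_i$ on each interval $(i\ell,(i+1)\ell]$, and by 0 at the fewer than $2\ell$ other indices. The sum of the absolute errors is at most $(2k+4)\ell\delta$, and all values are bounded by $2\delta$. Since $\sum(\gamma_t-\bar\gamma)=0$ and $k\ell\le n$, it follows that
$$\big|\ell\|b\|^2-\mathcal E\big|+\ell N\bar b^2\le Ck\ell\delta^2\le Cr^2\ell/w=o(\mathcal E).$$

Extend $b$ by zeros to $\mathbb Z$. Its values lie in an interval of length $2\delta$, and its total variation is at most $(2k+4)\delta$. Therefore
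$$\sum_i(b_{i+l}-b_i)^2\le2\delta\sum_i|b_{i+l}-b_i|\le4(k+2)\delta^2l .$$
Now $2k\delta^2=r^2/w\le\mathcal E/w$. So, uniformly in $l\le W$,
$$\ell\sum_ib_ib_{i+l}\ge\ell\|b\|^2-2(k+2)\delta^2\ell l\ge\mathcal E\,(\omega_l-o(1)).$$
Multiply by $\omega_l$, sum over $l\ge1$ and use $\sum\omega_l^2\sim W/3$.
\end{proof}

Let $\eta_i=S_i-\E S_i$, and let $m$ be the vector $(\E S_i)$ minus its average. Thus $S-\bar S=m+\eta-\bar\eta$. Under $H_0$, $m=0$.

\begin{lemma}\label{mom}
We have $\max_i|\Var S_i-J|\to0$, both under $H_0$ and under the alternative. Under the alternative, $\|m-J\sqrt\ell\,b\|^2=o(\mathcal E+1)$.
\end{lemma}
\begin{proof}
By $(A_1)$, $|s(Y_t)-s_t|\le C\delta$. By Lemma \ref{basic}(iii) and the Cauchy--Schwarz inequality,
$$\E_\gamma|\psi-s|^4(Y_t)\le\|\psi-s\|_{L^4(\Pi)}^4+Cd^4\sqrt\delta .$$
This tends to 0 because $\ell\delta^2\to0$. So $\|\psi(Y_t)-s_t\|_4\to0$, uniformly in $t$ and in all profiles bounded by $\delta$. By (\ref{cov}), the sum of $\psi(Y_t)-s_t$ over $I_i$ has variance $o(\ell)$. The $s_t$ are orthogonal with variances $J+O(\delta)$. This proves the first claim.

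The same facts give $\E\{\psi(Y_t)s_j\}=J\,1_{\{j=t\}}+o(1)\rho^{t-j}$ for $j\le t$, uniformly. Apply (\ref{resp}) with $\gamma'$ constant and equal to $\bar\gamma$. By Young's convolution inequality,
$$\sum_t\big\{\E_\gamma\psi(Y_t)-\E_{\gamma'}\psi(Y_t)-J(\gamma_t-\bar\gamma)\big\}^2=o(\mathcal E).$$
Under $\gamma'$ the chain is homogeneous, so $\E_{\gamma'}\psi(Y_t)$ is within $Cd\rho^t$ of a number that does not depend on $t$. Only indices $t>\ell$ enter the $S_i$. Summing over each block, centering and using Lemma \ref{tri} proves the second claim.
\end{proof}

Write $Q(x)=x^\top Ax/2$ with $A$ symmetric. The row sums of $A$, and hence its operator norm, are at most $W$. Also $\sigma_W^2\ge NW/32$ for $2\le W\le N/2$.

\begin{lemma}\label{quad}
There is an absolute constant $C_1$ such that, for large $n$ and all $2\le W\le N/2$,
$$\E|Q(\eta-\bar\eta)-Q(\eta)|\le C_1J\sigma_W\sqrt{W/N},$$
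$$\sup_x\Big|\PP\Big(Q(\eta)\le x\sqrt{\Var Q(\eta)}\Big)-\Phi(x)\Big|\le C_1\sqrt{W/N}+n^{-1/20}.$$
\end{lemma}
\begin{proof}
For large $n$ the variances of the $\eta_i$ lie in $[J/2,2J]$. The difference in the first line is $-\bar\eta\,\mathbf1^\top A\eta+\bar\eta^2\,\mathbf1^\top A\mathbf1/2$. Its $L^1$ norm is at most $3JW$.

For the second line we use \cite{MOO}, Theorem 2.1. Consider a multilinear form of degree 2 and variance 1 in independent standardized variables with third absolute moments at most $\beta$. Suppose the squared coefficients involving any one variable sum to at most $\iota$. Then replacing the variables by standard Gaussians changes the distribution function by at most $C\beta^{1/3}\iota^{1/16}$.

Here $\beta\le C\log^2n$ and $\iota\le C/N$, so the change is at most $n^{-1/20}$. The Gaussian form can be written $\sum\lambda_i(N_i^2-1)$, with the $N_i$ iid standard Gaussian and $\max|\lambda_i|\le C\sqrt{W/N}$ for an absolute $C$. The Berry--Esseen theorem completes the proof.
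\end{proof}

We now conclude. Since $\mathcal E\le n\delta^2$, we have $\|m\|^2/N\to0$. By Chebyshev's inequality,
\begin{equation}\label{jhat}
N^{-1}\|\eta-\bar\eta\|^2=N^{-1}\sum_i\Var S_i+O_P(n^{-1/3}).
\end{equation}
So $\widehat J\to J$ in probability. By Lemmas \ref{mom} and \ref{quad}, $\Xi_n=Q(\eta-\bar\eta)/(J\sigma_W)\overset D\to\mathcal N(0,1)$. This gives the size.

Under the alternative, Lemmas \ref{tri} and \ref{mom} and the bound on $A$ give
$$Q(m)\ge J^2W\mathcal E/3-o(W(\mathcal E+1)).$$
The cross term $m^\top A(\eta-\bar\eta)$ has $L^2$ norm at most $CW\sqrt{\mathcal E+1}$. Put $y=J\mathcal E\sqrt{w/(3n)}$, so that $y\ge\varpi$. After division by $J\sigma_W$, the cross term is $O_P((W/N)^{1/4}\sqrt{1+y})$. Hence
\begin{equation}\label{shift}
(\widehat J/J)\,\mathcal T_n(W)\ge\Xi_n+y-o_P(1+y).
\end{equation}
The bound on the power follows along every subsequence on which $y$ converges in $[0,\infty]$. The sequence of profiles was arbitrary, so the bound is uniform.

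\subsection{Proof of Theorem \ref{th2}}

(i) Use the reduction of Subsection 5.3. The test involves at most $\log^2n$ values of $j$. By (\ref{jhat}), under $H_0$ and with probability tending to 1, replacing $\widehat J$ by $\Var S_1$ moves each threshold by less than 1. By Lemma \ref{quad} and Markov's inequality, the size is at most
$$\sum_{j\ge j_0}\Big\{1-\Phi(\sqrt{2\log j}+1)+Ce^{-j/(2\log j)}\Big\}+o(1),$$
with $C$ absolute. The Gaussian tail is at most $j^{-1}e^{-\sqrt{2\log j}}$, so the series converges. Choose $j_0$ to make its sum at most $\alpha$.

For the power, take $j$ with $W_{j+1}<w/\ell\le W_j$. Then $j\to\infty$, $W_j\sim w/\ell$ and $\log j\sim\log\log(n/w)$. Apply (\ref{shift}).
\medskip

\noindent
(ii) Let $k_i=\lceil\sqrt K\rceil\lceil\log K\rceil^i$ for $i=1,\ldots,m_*$, where $m_*$ is the largest index with $k_i\le K$. Then $\log m_*\sim\log\log K$. Take $M$ large, with $c_M(1-\epsilon)\le1$. Let $\pi_i,L_i,h_i,\delta_i,\varpi_i$ be the objects of Subsection 5.2 for $\Gamma_{k_i}$. Every sequence of these classes satisfies $(A_4)$, so the estimates of that subsection are uniform in $i$. It suffices to show that $m_*^{-1}\sum L_i\to1$ in $L^1(\PP_0)$.

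We first bound $L_i$ under its own mixture. For $x>-1$,
$$(1+x)\log(1+x)\le x+x^2/2+|x|^3,\qquad(1+x)\log^2(1+x)\le x^2 .$$
Under $\PP_{\pi_i}$, stretch $b$ has conditional density $1+\vartheta U_b$ with respect to its null law. By (\ref{qv}), the conditional means of the terms $\log(1+\vartheta U_b)$ sum to at most $(c_M/2+o_P(1))\varpi_i^2$. By Lemma \ref{block}, their conditional variances sum to at most $C\varpi_i^2$. Hence
\begin{equation}\label{trunc}
\PP_{\pi_i}(L_i\le m_*^{1-\epsilon/2})\to1 .
\end{equation}

Next we bound the cross moments. For large $n$, all $\delta_i\le\delta_*=\sqrt{K/n}$. Let
$$\Omega=\Big\{\max_{t\le n}\Big|\sum_{j\le t}(J_j-J)\Big|\le n^{3/4}\Big\}.$$
Under each $\PP_\gamma$ considered, these partial sums have bounded increments, mean $O(n\delta_*)$ and variance $O(n)$. Chebyshev's inequality at $O(n^{1/4})$ equally spaced times gives $\PP_\gamma(\Omega)\to1$ uniformly.

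By Lemma \ref{basic}(i), the $t$th factor of $L_\gamma L_{\gamma'}$ has conditional null mean $\varrho_t=1+\gamma_t\gamma_t'J_t+O(\delta_*^3)$. So $L_\gamma L_{\gamma'}/\prod\varrho_t$ has null mean 1. For profiles drawn from the priors, $\gamma_t\gamma_t'$ is constant on each of at most $CK$ intervals. On $\Omega$, therefore,
$$\sum_t\log\varrho_t\le J\gamma^\top\gamma'+CK\delta_*^2n^{3/4}+Cn\delta_*^3=J\gamma^\top\gamma'+o(1).$$
Let $i>i'$. Averaging over the signs of the arcs of $\pi_i$ gives
$$\E_0(L_iL_{i'}1_\Omega)\le\exp\{J^2nh_i\delta_i^2\delta_{i'}^2/2+o(1)\}.$$
Since $\delta_i^2\asymp\varpi_i/\sqrt{nh_i}$, the first term of the exponent is at most
$$C\varpi_i\varpi_{i'}\sqrt{h_i/h_{i'}}\le C\log\log K/\sqrt{\log K}\to0 .$$

Let $\widetilde L_i$ equal $L_i$ on $\Omega\cap\{L_i\le m_*^{1-\epsilon/2}\}$, and 0 elsewhere. By (\ref{trunc}), $\E_0\widetilde L_i\to1$, so $\E_0|L_i-\widetilde L_i|\to0$. Also $\E_0\widetilde L_i^2\le m_*^{1-\epsilon/2}$, and $\E_0\widetilde L_i\widetilde L_{i'}\le1+o(1)$ for $i\ne i'$. Thus $m_*^{-1}\sum\widetilde L_i\to1$ in $L^2(\PP_0)$, which ends the proof.

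\subsection{Proof of Theorem \ref{th3}}

In this subsection $h=\lfloor n/(8k)\rfloor$ and $\delta=r/\sqrt n$. We take $\epsilon_0\le1/4$, and $n_0$ so large that $a\ge8$ and $a\ge\epsilon_0n/(16k)$. Write $D_t=m_t+\zeta_t$, where $m$ comes from $\gamma$ and $\zeta$ from the noise.

By $(B_1)$, $\zeta_t=\sum_jb_je_{t-j}$ with $\sum b_j^2<\infty$. Let $c(l)$ be its autocovariance, and put
$$\sigma^2=c(0),\quad\sigma_1^2=\E(\zeta_1-\zeta_0)^2,\quad\beta=\max_j|b_j|,\quad\nu=n'^{-2}\sum_{s,t}c(s-t)^4,$$
where $s,t$ range over $[a,n-a]$. Note that $\beta^2\le\sum|b_j^2-b_{j-1}^2|\le2\sigma\sigma_1$. Let $H_q$ be the monic Hermite polynomials of the law $\mathcal N(0,\sigma^2)$. Then
\begin{equation}\label{herm}
\mathcal K_n=\langle H_4(D_t)\rangle-3\langle H_2(D_t)\rangle^2 .
\end{equation}

\begin{lemma}\label{comp}
Assume $(B_1)$. Let $\zeta^*$ be the centered Gaussian process with autocovariance $c$.
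\begin{itemize}
\item[(i)] For $q\in\{2,4,6,8\}$ and any indices $t_1,\ldots,t_q$,
$$\Big|\E\prod_i\zeta_{t_i}-\E\prod_i\zeta^*_{t_i}\Big|\le C\sigma^{q-2}\beta^2,$$
where $C$ depends only on $\mu$.
\item[(ii)] Every nonnegative quadratic form $\mathcal Q$ in finitely many $\zeta_t$ satisfies $\PP(\mathcal Q<\eta\,\E\mathcal Q)\le8\mu\sqrt\eta$ for all $\eta>0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By H\"older's inequality, a joint cumulant of order $j\in[2,8]$ is at most $C\sum_i|b_i|^j\le C\sigma^2\beta^{j-2}$ in absolute value. Expand the moment in cumulants. The pairings give the Gaussian moment. Any other partition without singletons has at most $q/2-1$ parts. Since $\beta\le\sigma$, it contributes at most $C\sigma^{q-2}\beta^2$.

(ii) If independent variables have densities at most $\mu$, then a linear combination whose squared coefficients sum to 1 has density at most $\sqrt2\mu$ (\cite{RV}, Theorem 1.2). The resulting bound on probabilities of intervals extends to infinite combinations by a limit. We may assume $\E\mathcal Q=1$ and write $\mathcal Q=\sum\lambda_iU_i^2$. Here $\lambda_i\ge0$, $\sum\lambda_i=1$, and each $U_i$ is such a combination of the $e_t$. If $\mathcal Q<\eta$, then $\sum\lambda_i1_{\{U_i^2\le2\eta\}}\ge1/2$. Apply Markov's inequality.
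\end{proof}

\noindent
(i) Under $H_0'$ we have $D=\zeta$. If $\sigma=0$ the test never rejects, so assume $\sigma>0$. For the Gaussian process, $\E\langle H_4\rangle^2=24\nu$. A centered Gaussian quadratic form has fourth moment at most 15 times its squared variance, so
$$\E\langle H_2\rangle^4\le15\Big(2n'^{-2}\sum_{s,t}c(s-t)^2\Big)^2\le60\nu .$$
Now $\mathcal K_n^2$ is a combination of monomials of degree 8, whose coefficients have absolute sum at most 16. By (\ref{herm}) and Lemma \ref{comp}(i),
\begin{equation}\label{null}
\|\mathcal K_n\|_2\le C(\nu^{1/2}+\sigma^{7/2}\sigma_1^{1/2}).
\end{equation}

We must show that the estimated threshold is seldom much smaller than this. The form $\mathcal Q=n'^{-2}\sum_{s,t}c(s-t)^3\zeta_s\zeta_t$ is nonnegative by Schur's product theorem, and its mean is $\nu$. By the same theorem, $c^4$ is the autocovariance of a stationary sequence. Let $\Sigma_j$ be the partial sums of that sequence. Then
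$$n'\sum_{|l|<n'}c(l)^4\le\Var\Sigma_{2n'}\le4\Var\Sigma_{n'}=4n'^2\nu .$$
H\"older's inequality gives
$$\mathcal Q=\frac1{n'}\sum_{|l|<n'}c(l)^3\,\widehat c(l)\le(4\nu)^{3/4}\,\widehat\nu^{1/4}.$$
Apply Lemma \ref{comp}(ii) to $\mathcal Q$, $\widehat\sigma^2$ and $\widehat\sigma_1^2$. With probability at least $1-24\mu\sqrt\eta$,
$$\widehat\nu^{1/2}+\widehat\sigma^{7/2}\widehat\sigma_1^{1/2}\ge\frac{\eta^2}8(\nu^{1/2}+\sigma^{7/2}\sigma_1^{1/2}).$$
Choose $\eta$ with $24\mu\sqrt\eta=\alpha/2$. By (\ref{null}) and Markov's inequality, the size is at most $\alpha$ for a large $C_0$. This $C_0$ does not depend on $\epsilon_0$.
\medskip

\noindent
(ii) Here $O_P$ is uniform in $n$, $k$, $\gamma$ and the noise. Constants may depend on $\epsilon_0$ and $\mu$ unless they are called absolute.

A unit upward step at $t_0$ contributes $\chi(t-t_0)$ to $m_t$, where
$$\chi(i)=a^{-1/2}\sum_{\max(i,1-i)\le j<a}\sin(\pi j/a).$$
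This function vanishes for $|i|\ge a$ and is bounded by $\sqrt a$. It is at least an absolute multiple of $\sqrt a$ for $|i|\le a/2$, and its increments are at most $a^{-1/2}$. Distinct changes contribute on disjoint parts of $[a,n-a]$. There are at most $n/h$ changes, so $m$ vanishes outside a fraction $4\epsilon_0$ of the indices. With $M_q=\langle|m_t|^q\rangle$, we get
\begin{equation}\label{sig}
M_2^2\le4\epsilon_0M_4,\quad M_2\ge\frac{cr^2}k,\quad\max_tm_t^4\le CkM_4,\quad\langle(m_{t+1}-m_t)^2\rangle\le\frac{CM_2}{a^2}.
\end{equation}
The last constant is absolute. Put $\Lambda=\sqrt k\,M_4$. Then $\Lambda\ge\sqrt k\,M_2^2\ge cC_*^2$, and we take $C_*$ so large that $\Lambda\ge1$.

By $(B_2)$, we have $\sigma\le1$ and $\sigma_1\le C/a$. The covariance operator of $\zeta$ has norm at most $4a$, so $\sum_lc(l)^2\le4a\sigma^2\le4a$. Hence each matrix $(c(s-t)^q)$, $q\ge1$, has norm at most $4a\le Cn'/k$. Since $k\le\sqrt n$, we also have $\beta^2\le C/a\le C/k$. Use Lemma \ref{comp}(i) and the identity $\E H_q(\zeta_s^*)H_q(\zeta_t^*)=q!\,c(s-t)^q$. For every deterministic $x$, they give
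\begin{equation}\label{hq}
\E\langle x_tH_q(\zeta_t)\rangle^2\le C\langle x_t^2\rangle/k,\qquad q=1,\ldots,4 .
\end{equation}

Expand $H_4(m+\zeta)=\sum_q\binom4qm^{4-q}H_q(\zeta)$. By (\ref{sig}), $M_6\le C\sqrt k\,M_4^{3/2}$. So by (\ref{hq}), the average of the term of order $q\ge1$ is $O_P(M_4\Lambda^{-q/4})$. In the same way,
$$\langle H_2(D_t)\rangle=M_2+O_P\big(\sqrt{M_2/k}+k^{-1/2}\big)=M_2+O_P(M_4^{1/2}\Lambda^{-1/4}).$$
By (\ref{herm}) and (\ref{sig}),
\begin{equation}\label{klow}
\mathcal K_n\ge M_4\{1-12\epsilon_0-O_P(\Lambda^{-1/4})\}.
\end{equation}

We turn to the threshold. Split $\widehat c(l)$ into a signal term, two cross terms and a noise term. The signal term is at most $M_2$ in absolute value. Each cross term is linear in the $e_t$ with variance at most $CM_2/k$, so its fourth moment is at most $C(M_2/k)^2$. For $\zeta^*$, the noise term has mean at most $|c(l)|$ in absolute value and variance at most $2\sum_jc(j)^2/n'\le C/k$. By Lemma \ref{comp}(i), its fourth moment for $\zeta$ is at most $C(c(l)^4+1/k)$. Minkowski's inequality gives
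$$\widehat\nu^{1/4}\le2^{1/4}M_2+O_P\big(\sqrt{M_2/k}+k^{-1/4}\big).$$
Hence $\widehat\nu^{1/2}\le M_4\{6\epsilon_0+O_P(\Lambda^{-1/4})\}$.

Finally, $\widehat\sigma^2$ and $a^2\widehat\sigma_1^2$ are both at most $CM_2+O_P(1)$, with $C$ absolute. Since $a^{-1/2}\le\min(1,Ck^{-1/2})$, there is an absolute $C_2$ such that
$$\widehat\sigma^{7/2}\widehat\sigma_1^{1/2}\le C_2M_2^2+O_P(k^{-1/2})\le M_4\{4C_2\epsilon_0+O_P(\Lambda^{-1})\}.$$
Choose $\epsilon_0$ with $\{12+C_0(6+4C_2)\}\epsilon_0\le1/2$. By (\ref{klow}), $\mathcal K_n$ exceeds the threshold by at least $M_4\{1/2-O_P(\Lambda^{-1/4})\}$. For large $C_*$, this is positive with probability at least $1-\alpha$.
\medskip

\noindent
(iii) We use moment matching, in the spirit of \cite{LNS}. From now on $\xi$ is a standard Gaussian vector, independent of everything else.

\begin{lemma}\label{match}
Let $\Theta_1,\ldots,\Theta_q$ be independent symmetric random vectors in $\mathbb R^n$. Assume they are supported on fixed index sets that cover each index at most twice. Assume also that $\E\|\Theta_j\|^{2i}\le(2i-1)!!\,\tau^i$ for all $i\ge1$, where $\tau\le1/4$. Let the $\Theta_j^*$ be independent centered Gaussian vectors with the same covariances. Then the laws of $\sum\Theta_j+\xi$ and $\sum\Theta_j^*+\xi$ are within $C\sqrt q\,\tau^2$ in total variation.
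\end{lemma}
\begin{proof}
Observe each $\Theta_j$ separately on its index set, in independent Gaussian noise of variance $1/2$. Adding these observations and some further noise reproduces $\sum\Theta_j+\xi$. By additivity of the Kullback--Leibler divergence and Pinsker's inequality, it suffices to bound the divergence for one $j$ by $C\tau^4$.

After rescaling, the observation has density $u(x)=\E\exp(\sqrt2\,\Theta^\top x-\|\Theta\|^2)$ with respect to the standard Gaussian law $\mathcal N$. Define $u^*$ likewise. By Jensen's inequality, $u^*\ge e^{-\tau}$. By convexity, $\Theta^*$ satisfies the same moment bounds as $\Theta$. For independent $\Theta$ and $\Theta^*$ we have $\int uu^*d\mathcal N=\E e^{2\Theta^\top\Theta^*}$, and similarly for the two squares. Hence
$$\int(u-u^*)^2d\mathcal N=\sum_{i\ge0}\frac{2^i}{i!}\big\|\E\Theta^{\otimes i}-\E\Theta^{*\otimes i}\big\|^2 .$$
The terms with $i$ odd or $i\le2$ vanish. Each other term is at most $4(2\tau)^i$, because $((i-1)!!)^2\le i!$. So the chi-square divergence, which bounds the Kullback--Leibler divergence, is at most $C\tau^4$.
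\end{proof}

We need a random profile with well separated changes and an exactly stationary covariance. Let $U_j$, $j\in\mathbb Z$, be iid uniform on $\{0,\ldots,h-1\}$. For $i=0,1,2,3$, call
$$[j,i]=4hj+ih+U_j+\{1,\ldots,h\}$$
a {\it slot}. Group $j$ consists of the slots $[j-1,2]$, $[j-1,3]$, $[j,0]$ and $[j,1]$. It lies in $(4hj-2h,4hj+3h)$. In each group, independently, choose one slot uniformly and give it the value $\pm\delta$ with a fair sign. Let $\gamma^\circ$ be the resulting sequence, equal to zero elsewhere and restricted to $\{1,\ldots,n\}$.

Consider the slots chosen in groups $j$ and $j+1$. If both carry the offset $U_j$, the gap between them is $0$, $h$ or $2h$. Otherwise the gap exceeds $h$. A zero gap occurs only between the last slot of one group and the first slot of the next. So each run of adjacent chosen slots has at most two members, and it produces at least two changes.

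Let $\gamma$ be obtained by keeping only the groups $1\le j\le\lfloor n/(4h)\rfloor-1$. There are at least $2k-1\ge k$ of them, and they lie in $(2h,n-h)$. Hence $\gamma\in\Gamma'(k,r)$. Put $\tau=h\delta^2\le c_*k^{-1/4}$, and take $c_*\le1/4$. At most three discarded groups meet $\{1,\ldots,n\}$, so $\|\gamma-\gamma^\circ\|^2\le3\tau$. The laws of $\gamma+\xi$ and $\gamma^\circ+\xi$ are therefore within $\sqrt\tau$ in total variation.

We apply Lemma \ref{match} twice, each time with $q=O(k)$. First condition on the $U_j$, and let $\Theta_j$ be the contribution of group $j$. Then $\|\Theta_j\|^2\le\tau$, and the lemma replaces $\gamma^\circ$ by
$$\sum_j\Theta_j',\qquad\Theta_j'=\frac\delta2\sum_{i=0}^3N_{j,i}\,1_{[j,i]},$$
with iid standard Gaussian $N_{j,i}$. Now remove the conditioning. The vector $\Theta_j'$ depends only on $U_j$ and $N_{j,0},\ldots,N_{j,3}$, so these vectors are independent. It is symmetric and supported in $(4hj,4hj+5h)$. Since $\|\Theta_j'\|^2\le\tau\sum_iN_{j,i}^2/4$, it satisfies the moment bounds. The lemma replaces $\sum\Theta_j'$ by a Gaussian vector with the same covariance.

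Each interval of $h$ consecutive integers is a possible position of exactly one slot, and is taken with probability $1/h$. So the final observation is a centered Gaussian vector with covariance
$$1_{\{s=t\}}+\frac{\delta^2}4\Big(1-\frac{|s-t|}h\Big)_+ .$$
This is the covariance of a stationary Gaussian moving average of order $h-1$, whose law belongs to $H_0'$. Its total variation distance from the law of $\gamma+\xi$ is at most
$$\sqrt\tau+C\sqrt k\,\tau^2\le\sqrt{c_*}+Cc_*^2 .$$
For small $c_*$ this is at most $\alpha$. The average power of any level $\alpha$ test over the random profile $\gamma$ is then at most $2\alpha$, which proves (iii).

\end{document}
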